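# Quantum channels, Stiefel-induced metrics, and shortcuts through noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum channels form a quotient of a complex Stiefel manifold. Russkikh, Volkov and Pechen used the canonical and the Euclidean metrics of this manifold to extend the Bures angle from states to channels. We ask whether additional Kraus operators can shorten the path between two channels. For the canonical metric they cannot: any two channels of Kraus rank at most $k$ are joined by a shortest path of Kraus rank at most $k$. This follows from a new property of the Stiefel manifold, the plurisuperharmonicity of the squared distance as a function of the overlap of two frames. For the Euclidean metric, $2k$ Kraus operators suffice and may be necessary. We also compute both distances between quantum gates. In the family of metrics containing the canonical ($\beta=1/2$) and the Euclidean ($\beta=1$) ones, noise shortens the path between some gates if and only if $\beta>3/4$.

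## 1. Introduction

A quantum channel from an $n$-level to an $m$-level system can be written as $\Phi(\rho)=\sum_{i=1}^lK_i\rho K_i^\dagger$ with $\sum_iK_i^\dagger K_i=\mathbb I$ [1]. The least possible $l$ is its Kraus rank, that is, the dimension of the smallest environment that realizes $\Phi$. Stacked in a column, the Kraus operators form a point of a complex Stiefel manifold [2, 3]. Russkikh, Volkov and Pechen [4] proved that the space $\mathcal{C}han(n,m)$ of channels is homeomorphic to $V_n(\mathbb C^{nm^2})/\mathrm U(nm)$. They defined the quotient distances $D_{\rm can}$ and $D_{\rm Eucl}$, and showed that for $n=1$ the construction gives the Bures angle.

These distances are lengths of paths, and the paths may use all $nm$ Kraus operators even when their endpoints need only a few. This raises the question studied here: *can a path between two channels be shortened by passing through channels of higher Kraus rank?* In particular, can noise shorten the path between two gates?

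For $n=1$ the answer is negative by Uhlmann's theorem [5]. For channels, the closest work concerns the operator-norm distance between Stinespring isometries. Kretschmann, Schlingemann and Werner [6] computed it with a doubled environment, and vom Ende [7] showed that the size of the environment matters already for gates. Geodesic distances are harder to handle. The geodesics of Stiefel manifolds are explicit [8, 9], and in the real case there are bounds on the distance and exact values for special pairs [10], but no closed formula in general [11]. We know of no earlier study of the question for the metrics of [4] with $n\ge2$.

We show that the two metrics give opposite answers. The canonical one has no shortcuts, in any dimensions and for any Kraus rank (Theorem 1). The proof rests on the observation that the Laplacian of the Stiefel manifold acts on Hermitian polynomials as a generator of Gorini–Kossakowski–Sudarshan–Lindblad (GKSL) type. For the Euclidean metric, the Kraus rank may have to double (Theorem 3). For gates we obtain exact formulas (Theorem 5) and find the metric at which shortcuts first appear (Theorem 6).

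Sec. 2 collects definitions and preliminary facts. Sec. 3 treats the canonical metric, Sec. 4 constructs shortcuts for other metrics, and Sec. 5 is devoted to gates. Sec. 6 gives a summary. The longer proofs are in Appendices A–C.

## 2. Stiefel manifolds and distances between channels

In this section, we fix the notation and reduce the distance between channels to a minimization over contractions. The norm $\|\cdot\|$ is the Frobenius norm, and $\mathcal B_n$ is the set of $n\times n$ matrices of operator norm at most $1$. For a unitary $W$, we write $\|\log W\|^2$ for the sum of squares of its eigenphases taken in $[-\pi,\pi]$, and $\Phi_W$ for the channel $\rho\mapsto W\rho W^\dagger$.

On $V_n(\mathbb C^N)=\{X\in\mathbb C^{N\times n}:X^\dagger X=\mathbb I\}$ consider the Riemannian metrics [9, 10]
$$g_\beta(\dot X)=\beta\|A\|^2+\|B\|^2,\qquad A=X^\dagger\dot X,\quad B=(\mathbb I-XX^\dagger)\dot X,\quad\beta>0 .$$
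They are invariant under $\mathrm U(N)$ on the left and $\mathrm U(n)$ on the right. The squared distance $d_\beta(X,Y)^2$ is the minimum of $\int_0^1g_\beta\,dt$ over curves from $X$ to $Y$. The Euclidean metric is $g_1$. The canonical metric is $g_{1/2}$. It is the quotient of the bi-invariant metric $\frac12\|\cdot\|^2$ on $\mathrm U(N)$, so
$$d_{1/2}(X,Y)^2=\tfrac12\min\{\|\log W\|^2: W\in\mathrm U(N),\ WX=Y\}.\tag{1}$$

For $M\in\mathcal B_n$, define the block columns $X_0=(\mathbb I;0)$ and $X_M=(M;\sqrt{\mathbb I-M^\dagger M})$ in $V_n(\mathbb C^{2n})$, and put
$$F_\beta(M)=d_\beta(X_0,X_M)^2 .$$
This function is continuous on $\mathcal B_n$.

**Proposition 1.** *For $X,Y\in V_n(\mathbb C^N)$ one has $d_\beta(X,Y)^2\ge F_\beta(X^\dagger Y)$, with equality if $N\ge2n$.*

*Proof.* The matrix $X^\dagger Y$ determines the pair $(X,Y)$ up to $\mathrm U(N)$, and appending zero rows cannot increase the distance. Conversely, the columns of a geodesic stay in the span of the columns of $X(0)$ and $\dot X(0)$, because the reflection in this span is an isometry fixing the initial data. The span has dimension at most $2n$. ∎

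The next fact is an instance of Cheeger's deformation [12].

**Proposition 2.** *Let $0<\beta<\gamma$ and $\kappa=\beta\gamma/(\gamma-\beta)$. Then*
$$d_\beta(X,Y)^2=\min_{G\in\mathrm U(n)}\big[d_\gamma(X,YG)^2+\kappa\|\log G\|^2\big].\tag{2}$$

*Proof.* Take curves $X(t)$ and $G(t)$ with $G(0)=\mathbb I$, and put $\Gamma=\dot GG^\dagger$. Then
$$g_\gamma\big(\tfrac{d}{dt}(XG)\big)+\kappa\|\dot G\|^2=\gamma\|A+\Gamma\|^2+\kappa\|\Gamma\|^2+\|B\|^2 .$$
The minimum over skew-Hermitian $\Gamma$ is $g_\beta(\dot X)$. Integrate, and minimize over both curves in either order. ∎

Write the points of $\mathcal V_l=V_n(\mathbb C^{ml})$ as $K=(K_1;\dots;K_l)$, and let $\pi(K)$ be the corresponding channel. The fibres of $\pi$ are the orbits of $\mathrm U(l)$, which mixes the Kraus operators [1]. For channels of Kraus rank at most $l$, let $D^{(l)}_\beta(\Phi,\Psi)$ be the distance between their fibres in $\mathcal V_l$. It is non-increasing in $l$. Put $D_\beta=D_\beta^{(nm)}$. The metrics of [4] are $D_{\rm can}=D_{1/2}$ and $D_{\rm Eucl}=D_1$.

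**Definition 1.** Let $k$ be the larger of the Kraus ranks of $\Phi$ and $\Psi$. The pair has a *shortcut* for $g_\beta$ if $D_\beta(\Phi,\Psi)<D^{(k)}_\beta(\Phi,\Psi)$.

The following form of Kleiner's isotropy lemma (see [13]) explains the term.

**Proposition 3.** *One has $D^{(l)}_\beta=D_\beta$ for $l\ge nm$. For any $l$, let $\Phi\neq\Psi$ have Kraus rank at most $l$. If $D^{(l)}_\beta(\Phi,\Psi)=D_\beta(\Phi,\Psi)$, some shortest path from $\Phi$ to $\Psi$ consists of channels of Kraus rank at most $l$. Otherwise, every interior point of every shortest path has Kraus rank greater than $l$.*

*Proof.* Let $L\ge l$. Suppose that an interior point of a $D^{(L)}_\beta$-shortest path is $\pi(K)$ with $K\in\mathcal V_l\subset\mathcal V_L$. Shortest geodesics from $K$ to the two fibres together form a shortest curve between these fibres. On one of the two parts, change the sign of the last $L-l$ Kraus operators. The result is again a shortest curve, so both curves are smooth geodesics. They share a segment and hence coincide. Thus the curve lies in $\mathcal V_l$, and $D^{(l)}_\beta(\Phi,\Psi)=D^{(L)}_\beta(\Phi,\Psi)$.

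Taking $l=nm$ gives the first claim, and taking $L\ge nm$ gives the last. For the remaining claim, project a shortest geodesic from $\mathcal V_l$. ∎

Now let $\Phi=\pi(K)$ and $\Psi=\pi(K')$ with $K,K'\in\mathcal V_k$. Their representatives in $\mathcal V_l$, $l\ge k$, are obtained by mixing the Kraus operators with isometries $J,J':\mathbb C^k\to\mathbb C^l$. The overlap $X^\dagger Y$ of these representatives is
$$M(Z)=\sum_{a,b=1}^kZ_{ab}K_a^\dagger K_b',\qquad Z=J^\dagger J' .$$
For $l=k$ the matrix $Z$ runs over $\mathrm U(k)$. For $l\ge2k$ it runs over all of $\mathcal B_k$, as in [6], and $ml\ge2n$. Propositions 1 and 3 therefore give
$$D_\beta(\Phi,\Psi)^2=D^{(2k)}_\beta(\Phi,\Psi)^2=\min_{Z\in\mathcal B_k}F_\beta(M(Z)).\tag{3}$$
Minimizing (2) over the fibres gives, for $\beta<\gamma$,
$$D^{(l)}_\beta(\Phi,\Psi)^2=\min_{G\in\mathrm U(n)}\big[D^{(l)}_\gamma(\Phi,\Psi\circ\Phi_G)^2+\kappa\|\log G\|^2\big].\tag{4}$$

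## 3. The canonical metric and absence of shortcuts

This section contains the main result.

**Theorem 1.** *Let $\Phi,\Psi\in\mathcal{C}han(n,m)$ have Kraus rank at most $k$, and let $0<\beta\le1/2$. Then*
$$D_\beta(\Phi,\Psi)=D_\beta^{(k)}(\Phi,\Psi).$$
*In particular, $\Phi$ and $\Psi$ are joined by a $D_{\rm can}$-shortest path of channels of Kraus rank at most $k$.*

We have to show that the minimum in (3) is attained at a unitary matrix. In Uhlmann's theorem this holds because the function being optimized is linear. Here linearity is replaced by the following property.

**Theorem 2.** *The function $F_{1/2}$ is plurisuperharmonic in the interior of $\mathcal B_n$, that is, its restriction to every complex line is superharmonic.*

Appendix A contains the proof. Since $mk$ may be smaller than $2n$, we also need equality in Proposition 1 for small $N$.

**Proposition 4.** *For every $N\ge n$ and all $X,Y\in V_n(\mathbb C^N)$ one has $d_{1/2}(X,Y)^2=F_{1/2}(X^\dagger Y)$.*

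This is proved in Append B.

*Proof of Theorem 1.* Let $\beta=1/2$. Take a minimizer in (3), with singular value decomposition $U\operatorname{diag}(\sigma_1,\dots,\sigma_k)V$. Consider the function
$$(z_1,\dots,z_k)\mapsto F_{1/2}\big(M(U\operatorname{diag}(z_1,\dots,z_k)V)\big)$$
on the closed polydisc. It is the uniform limit of the same functions with $M$ replaced by $\lambda M$, $\lambda\uparrow1$. By Theorem 2, it is therefore continuous and superharmonic in each variable.

Apply the minimum principle to one variable at a time. This gives a minimizer with all $|z_j|=1$, so the minimum in (3) is attained at a unitary $Z$. Such a $Z$ is realized by two representatives in $\mathcal V_k$, and by Proposition 4 their distance in $\mathcal V_k$ is $D_{1/2}(\Phi,\Psi)$.

For $\beta<1/2$, use (4) with $\gamma=1/2$. The channels $\Psi\circ\Phi_G$ have the same Kraus rank as $\Psi$, so the right-hand side does not depend on $l\ge k$. ∎

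**Remark 1.** By (1), $\sqrt2D^{(l)}_{\rm can}$ is the least action $\int\|H(t)\|dt$ of a Hamiltonian on the output and an $l$-level environment that carries a Stinespring isometry of $\Phi$ to one of $\Psi$. Theorem 1 says that enlarging the environment never lowers this cost.

**Remark 2.** Let a target channel $\Phi_0$ have Kraus rank at most $k$. On $\mathcal V_k$, the objective $K\mapsto D_{\rm can}(\pi(K),\Phi_0)$ is the distance from $K$ to the fibre of $\Phi_0$, so all its local minima are global. Thus this objective has no traps even with the least possible number of Kraus operators, whereas the absence of traps in [4] uses all $nm$ of them.

## 4. Shortcuts for the Euclidean and other metrics

In this section, we compute $F_\beta$ on some normal matrices and use the result to construct shortcuts. For $|z|\le1$ and $0<\beta<1$ put
$$f_1(z)=\arccos^2(\operatorname{Re}z),\qquad f_\beta(z)=\min_{\mu\in\mathbb R}\Big[\frac{\beta}{1-\beta}\,\mu^2+f_1(ze^{-i\mu})\Big].\tag{5}$$
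The function $\arccos^2x$ is strictly convex, since its derivative at $x=\cos s$ is $-2s/\sin s$. It is analytic at $x=1$.

**Proposition 5.** *Let $M\in\mathcal B_n$ have eigenvalues $z_1,\dots,z_n$. The equality $F_\beta(M)=\sum_jf_\beta(z_j)$ holds in each of the following cases:*

1. *$\beta=1$ and $M$ is normal;*
2. *$\beta<1$ and $M$ is a scalar multiple of a unitary matrix;*
3. *$\beta<1$ and $M$ is diagonal and sufficiently close to $\mathbb I$.*

*Proof.* 1. We may assume that $M$ is diagonal. Along a curve from $X_0$ to $X_M$, the $j$-th column moves on the unit sphere between two points at angle $\arccos\operatorname{Re}z_j$. This gives the lower bound. For each column, choose a shortest arc in the span of the basis vectors numbered $j$ and $n+j$. The columns then remain orthogonal, and the bound is attained.

2. Let $M=rU$ with $U$ unitary, and apply (2) with $\gamma=1$. Write $G=e^{-iH}$ with $\|H\|=\|\log G\|$. The matrix $MG$ is normal, so case 1 applies to it.

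The unitary family $Ue^{-itH}$ has analytic eigenvalues and analytic orthonormal eigenvectors $v_j(t)$ [14, Ch. II], and its eigenphases have derivatives $-v_j^\dagger Hv_j$. Hence the eigenvalues of $MG$ are $z_je^{-i\mu_j}$ with $\sum\mu_j^2\le\|H\|^2$. This gives the lower bound. A matrix $H$ that is diagonal in an eigenbasis of $U$ attains it.

3. The shortest geodesic from $X_0$ to the nearby point $X_M$ is unique. It is therefore fixed by the isometries $X\mapsto\operatorname{diag}(T,T)XT^{-1}$, where $T$ is a diagonal unitary, so both of its blocks are diagonal. Such matrices form a Riemannian product of $n$ copies of $V_1(\mathbb C^2)$. Apply case 2 to each factor. ∎

By (3), $2k$ Kraus operators are enough for every metric. For the Euclidean metric this bound is exact.

**Theorem 3.** *For every $k\ge1$ there are two channels of Kraus rank $k$ in $\mathcal{C}han(3k^2,3k^2)$ such that every interior point of every $D_{\rm Eucl}$-shortest path between them has Kraus rank at least $2k$.*

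*Proof.* Let $\omega=e^{2\pi i/3}$. Take an orthonormal basis $|a,b,j\rangle$ with $1\le a,b\le k$ and $0\le j\le2$, and put
$$K_a=\sum_{b,j}|a,b,j\rangle\langle a,b,j|,\qquad K'_b=\sum_{a,j}\omega^j|a,b,j\rangle\langle a,b,j| .$$
The matrix $M(Z)$ is diagonal with entries $\omega^jZ_{ab}$. By Proposition 5 and strict convexity,
$$F_1(M(Z))=\sum_{a,b,j}\arccos^2\operatorname{Re}(\omega^jZ_{ab})\ge\frac{3k^2\pi^2}{4},$$
with equality only for $Z=0$. The equation $J^\dagger J'=0$ requires $l\ge2k$. Hence $D_1^{(2k-1)}>D_1$, and Proposition 3 applies. ∎

Shortcuts appear well before the Euclidean metric is reached.

**Theorem 4.** *For every $\beta>2/3$, some pair of channels of Kraus rank $2$ in $\mathcal{C}han(3,6)$ has a shortcut.*

*Proof.* By (4), a shortcut for one value of $\beta$ yields a shortcut for every larger value. So assume $2/3<\beta<1$. Near $z=1$, the minimizer in (5) is analytic by the implicit function theorem. From $\arccos^2(1+u)=-2u+u^2/3+O(u^3)$ we get
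$$f_\beta(1+x+iy)=-2x+\tfrac13x^2-(1-\beta)y^2+O(|x|^3+|y|^3).$$
Hence $\Delta f_\beta(1)=2\beta-4/3>0$.

Let $C=\operatorname{diag}(1,\omega,\omega^2)$, and for small $\varepsilon>0$ put
$$K_1=K_1'=\sqrt{1-\varepsilon}\,(\mathbb I;0),\qquad K_2=\sqrt\varepsilon\,(0;\mathbb I),\qquad K_2'=\sqrt\varepsilon\,(0;C).$$
Then $M(Z)=c\,\mathbb I+\zeta C$ with $c=(1-\varepsilon)Z_{11}$ and $\zeta=\varepsilon Z_{22}$. The choice $Z=\operatorname{diag}(1,0)$ gives $D_\beta^2\le3\arccos^2(1-\varepsilon)$.

Suppose that there is no shortcut for arbitrarily small $\varepsilon$. Then a unitary $Z$ satisfies $F_\beta(M(Z))\le3\arccos^2(1-\varepsilon)$. This forces $c\to1$ as $\varepsilon\to0$. Since $|Z_{22}|=|Z_{11}|$, we have $\zeta\ne0$. Case 3 of Proposition 5 and Taylor's formula give
$$F_\beta(M(Z))=3f_\beta(c)+\tfrac34|\zeta|^2\Delta f_\beta(c)+O(|\zeta|^3)>3f_\beta(c).$$
But $f_\beta(c)\ge\arccos^2|c|\ge\arccos^2(1-\varepsilon)$, a contradiction. ∎

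## 5. Distance between quantum gates

We now turn to unitary channels. For $U,V\in\mathrm U(n)$ let
$$\delta(U,V)=\min_{\varphi\in\mathbb R}\|\log(e^{i\varphi}U^\dagger V)\| ,$$
and let $\theta_1,\dots,\theta_n\in[-\pi,\pi]$ be the eigenphases of $e^{i\varphi}U^\dagger V$ at a minimizer. Since $\mathcal V_1=\mathrm U(n)$, the shortest noiseless path has length $D^{(1)}_\beta=\sqrt\beta\,\delta$.

Minimality implies
$$\sum_j\theta_j=0,\qquad\frac1n\sum_j(\theta_j-x)_+\le\frac{(\pi-x)^2}{4\pi}\quad\text{for }|x|\le\pi.\tag{6}$$
The first relation follows by shifting all phases. For the second, add $\pi-x$ to all phases and subtract $2\pi$ from those with $\theta_j>x$. This changes $\sum\theta_j^2$ by $n(\pi-x)^2-4\pi\sum(\theta_j-x)_+$, which must be nonnegative. Letting $x\to\pi$ and using symmetry, we also see that $|\theta_j|<\pi$.

**Theorem 5.** *For $0<\beta\le1$,*
$$D_\beta(\Phi_U,\Phi_V)^2=\min_{|z|\le1}\sum_{j=1}^nf_\beta(ze^{i\theta_j}).\tag{7}$$
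*For the canonical metric, $D_{\rm can}(\Phi_U,\Phi_V)=\delta(U,V)/\sqrt2$. For the Euclidean metric, the pair has a shortcut if and only if*
$$\sum_j\theta_j\cot\theta_j<0,$$
*where $\theta\cot\theta=1$ at $\theta=0$.*

*Proof.* Formula (7) is (3) with $k=1$, combined with Proposition 5. The canonical value follows from Theorem 1. For $\beta=1$, the sum in (7) is convex in $z$, is smooth near $z=1$, and equals $\delta^2$ at that point. Its tangential derivative there is $2\sum\theta_j=0$, and its outward derivative is $-2\sum\theta_j\cot\theta_j$. So $z=1$ is a minimizer exactly when $\sum\theta_j\cot\theta_j\ge0$. ∎

For a qubit $|\theta_j|\le\pi/2$, so there are no Euclidean shortcuts. If $U^\dagger V$ is a non-scalar reflection, such as the CNOT or Toffoli gate, then $\sum\theta_j\cot\theta_j=0$, so these gates are exactly on the border. For $n\ge3$ shortcuts exist, as the next theorem shows.

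**Theorem 6.** *For all $n$, all $\beta>0$ and all $U,V\in\mathrm U(n)$,*
$$\min\{\beta,\tfrac34\}\,\delta(U,V)^2\le D_\beta(\Phi_U,\Phi_V)^2\le\min\Big\{\beta\,\delta(U,V)^2,\ \frac{\pi^2n}{4}\Big\}.\tag{8}$$
*For $\beta\le3/4$, no pair of gates has a shortcut. For $\beta>\dfrac{3n^2}{4(n^2-1)}$, the pair formed by the identity and the clock gate $C_n=\operatorname{diag}(e^{2\pi ij/n})_{j=1}^n$ has one. Thus shortcuts between gates exist in some dimension if and only if $\beta>3/4$.*

Appendix C contains the proof.

For $\beta\ge3/4$, the bounds (8) show that noise shortens a path by a factor of at most $\sqrt{4\beta/3}$. For the Euclidean metric this factor is $2/\sqrt3$. It is asymptotically attained by typical gates. Indeed, the eigenphases of a Haar-random gate $U$ become uniformly distributed as $n\to\infty$, so $\delta(\mathbb I,U)^2/n\to\pi^2/3$ in probability. The two sides of (8) then have the same asymptotics, and
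$$\frac1nD_\beta(\mathrm{id},\Phi_U)^2\to\pi^2\min\Big\{\frac\beta3,\frac14\Big\}.$$

## 6. Conclusions

The two Stiefel-induced extensions of the Bures angle behave differently under enlargement of the environment. The canonical distance keeps the property given by Uhlmann's theorem: it can be computed with the least number of Kraus operators that represents both channels. The Euclidean distance may require twice as many, and its shortest paths between gates can pass through noisy channels in every dimension $n\ge3$.

For gates, the dimension-independent transition occurs at $\beta=3/4$. Two finer questions are not settled here. One is whether general channels have shortcuts for $1/2<\beta\le2/3$. The other is where the transition for gates of a fixed dimension lies in the interval from $3/4$ to $3n^2/(4(n^2-1))$.

## Appendix A. Proof of Theorem 2

We use Varadhan's formula ([15], [16, Ch. 5]). On a compact connected Riemannian manifold, the kernel $h_t$ of $e^{t\Delta}$ is smooth and positive, and
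$$-4t\log h_t(x,y)\to d(x,y)^2\quad\text{uniformly as }t\to0 .$$
It is therefore enough to show that $\log h_t(X_0,X)$ is a plurisubharmonic function of $M=X_0^\dagger X$, where $X\in V_n(\mathbb C^N)$ and $N=2n$.

*The Laplacian on polynomials.* Let $\{\xi_a\}$ be an orthonormal basis of the skew-Hermitian $N\times N$ matrices, and regard each $\xi_a$ as the vector field $X\mapsto\xi_aX$. The Laplace–Beltrami operator of the canonical metric is $\Delta=2\mathcal L$ with $\mathcal L=\sum_a\xi_a^2$. The basis satisfies the standard identities (see, e.g., [17])
$$\sum_a(\xi_a)_{ip}(\xi_a)_{rq}=-\delta_{iq}\delta_{pr},\qquad\sum_a(\xi_a)_{ip}\overline{(\xi_a)_{rq}}=\delta_{ir}\delta_{pq}.$$
Since $\xi_aM_{ij}=\sum_p(\xi_a)_{ip}X_{pj}$ and $X^\dagger X=\mathbb I$, they give $\mathcal LM_{ij}=-NM_{ij}$ and
$$\sum_a(\xi_aM_{ij})(\xi_aM_{rs})=-M_{is}M_{rj},\qquad\sum_a(\xi_aM_{ij})\overline{(\xi_aM_{rs})}=\delta_{ir}\delta_{js}.$$
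Hence, for holomorphic polynomials $p$ and $q$ in the entries of $M$,
$$\mathcal L(\bar q\,p)=\overline{Tq}\,p+\bar q\,Tp+2\sum_{i,j}\overline{\partial_{ij}q}\,\partial_{ij}p,\tag{9}$$
where $\partial_{ij}=\partial/\partial M_{ij}$ and
$$T=-N\sum_{i,j}M_{ij}\partial_{ij}-\sum_{i,j,r,s}M_{is}M_{rj}\partial_{ij}\partial_{rs}.$$

*The heat flow preserves sums of squares.* The operators $T$ and $\partial_{ij}$ preserve the space of holomorphic polynomials of degree at most $d$. Let $\mathbf p$ be a column formed by a basis of this space, and write $T\mathbf p=\hat T\mathbf p$ and $\partial_{ij}\mathbf p=\hat D_{ij}\mathbf p$ with constant matrices $\hat T,\hat D_{ij}$. By (9), for any constant matrix $R$,
$$\mathcal L(\mathbf p^\dagger R\,\mathbf p)=\mathbf p^\dagger\mathcal G(R)\,\mathbf p,\qquad\mathcal G(R)=\hat T^\dagger R+R\hat T+2\sum_{i,j}\hat D_{ij}^\dagger R\hat D_{ij}.$$

This generator has the GKSL form [18], without the trace condition. Its first two terms generate $R\mapsto e^{t\hat T^\dagger}Re^{t\hat T}$, and its last term is a positive map. By the Lie–Trotter formula, $e^{t\mathcal G}$ preserves positive semi-definiteness for $t\ge0$.

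Consequently, for every holomorphic polynomial $p$, the function $e^{t\Delta}|p|^2$ is a finite sum $\sum_\nu|p_\nu(M)|^2$ with holomorphic polynomials $p_\nu$. The logarithm of such a sum is plurisubharmonic.

*Passage to the limit.* On the Stiefel manifold, $|n+\operatorname{Tr}M|$ attains its maximum only at $X_0$. So the probability densities $u_d$ proportional to $|n+\operatorname{Tr}M|^{2d}$ converge weakly to the point mass at $X_0$ as $d\to\infty$. For fixed $t>0$, the functions $e^{t\Delta}u_d$ then converge uniformly to the positive function $h_t(X_0,\cdot)$.

Evaluate these functions at $X=X_M$. We see that $\log h_t(X_0,X_M)$ is a uniform limit of plurisubharmonic functions of $M$. By Varadhan's formula, so is $-F_{1/2}(M)$. ∎

## Appendix B. Proof of Proposition 4

By Proposition 1, it suffices to show that the inclusion $V_n(\mathbb C^N)\subset V_n(\mathbb C^{N+1})$ preserves $d_{1/2}$.

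The Fourier series of $\theta^2$ on $[-\pi,\pi]$ gives
$$\theta^2=4\sum_{j\ge1}\frac{(-1)^{j-1}(1-\cos j\theta)}{j^2}=4\int_0^1\log\frac{1+a}{|1+ae^{i\theta}|}\,\frac{da}a .$$
Thus, for a unitary matrix $W$ of size $L$,
$$\|\log W\|^2=4\int_0^1\log\frac{(1+a)^L}{|\det(\mathbb I+aW)|}\,\frac{da}a,\tag{10}$$
and the integrand is nonnegative.

Let $X,Y\in V_n(\mathbb C^N)$, and suppose that
$$W=\begin{pmatrix}W_0&u\\v^\dagger&w\end{pmatrix}\in\mathrm U(N+1)$$
maps $(X;0)$ to $(Y;0)$. Then $W_0X=Y$ and $v^\dagger X=0$. By (1), we need a matrix $W'\in\mathrm U(N)$ with $W'X=Y$ and $\|\log W'\|\le\|\log W\|$. If $|w|=1$, take $W'=W_0$.

Otherwise, we use the classical reduction of a unitary matrix by one dimension (see, e.g., [19]):
$$W_\zeta=W_0+\frac{uv^\dagger}{\zeta-w},\qquad|\zeta|=1 .$$
For $y=v^\dagger x/(\zeta-w)$, the matrix $W$ maps $(x;y)$ to $(W_\zeta x;\zeta y)$. So $W_\zeta$ is unitary. Also $W_\zeta X=Y$.

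Fix $0<a<1$. The function $(\zeta-w)\det(\mathbb I+aW_\zeta)$ is affine in $\zeta$, with leading coefficient $\det(\mathbb I+aW_0)$. Since $|w|<1$, Jensen's formula for the uniform average over $\zeta$ gives
$$\mathbb E_\zeta\log|\det(\mathbb I+aW_\zeta)|\ge\log|\det(\mathbb I+aW_0)| .$$
By Cramer's rule, $\det(\mathbb I+aW_0)/\det(\mathbb I+aW)$ is a diagonal entry of the normal matrix $(\mathbb I+aW)^{-1}$. All eigenvalues of this matrix have real part at least $1/(1+a)$. Therefore
$$|\det(\mathbb I+aW_0)|\ge\frac{|\det(\mathbb I+aW)|}{1+a}.$$
Inserting the last two inequalities in (10), we obtain $\mathbb E_\zeta\|\log W_\zeta\|^2\le\|\log W\|^2$. Some $W_\zeta$ is the required matrix. ∎

## Appendix C. Proof of Theorem 6

*The upper bound.* Formula (3) with $Z=0$ gives $D_\beta^2\le F_\beta(0)\le\pi^2n/4$, by the curve $(\cos t\,\mathbb I;\sin t\,\mathbb I)$, $0\le t\le\pi/2$. Also $D_\beta^2\le(D_\beta^{(1)})^2=\beta\delta^2$.

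For the clock gate, the $\theta_j$ have spacing $2\pi/n$ and zero sum, so $\delta^2=\pi^2(n^2-1)/(3n)$. This gives a shortcut whenever $\beta>3n^2/(4(n^2-1))$.

It remains to prove the lower bound. Since $g_\beta\ge\min\{1,4\beta/3\}\,g_{3/4}$, it suffices to treat $\beta=3/4$. Write $f=f_{3/4}$, so that
$$f(re^{i\theta})=\min_{\psi\in\mathbb R}\big[3(\theta-\psi)^2+s^2\big],\qquad s=s(\psi)=\arccos(r\cos\psi).\tag{11}$$
Let $\bar f(r)$ be the mean of $f(re^{i\theta})$ over $\theta$. Then $\bar f(0)=\bar f(1)=\pi^2/4$.

For $0<r<1$ put
$$\lambda=\log r,\quad S=\frac{s^2}2,\quad\sigma=\frac s{\sin s},\quad c=s\cot s,\quad h=\frac{1-c}{\sin^2s},\quad x=r\cos\psi,\quad y=r\sin\psi .$$
Differentiation gives
$$S_\psi=\sigma y,\qquad S_{\psi\psi}=hy^2+c,\qquad S_{\lambda\lambda}=hx^2-c,\qquad S_{\lambda\psi}=y(\sigma-hx).\tag{12}$$

**Step 1. Reduction to the inequality $\bar f\ge\pi^2/4$.** Since $y^2\le\sin^2s$ and $c\le1$, we have $S_{\psi\psi}\le1$. So $E(\psi)=s^2-\psi^2$ is concave on $\mathbb R$. Completing the square in (11) gives
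$$f(re^{i\theta})-\tfrac34\theta^2=\min_u\big[4u^2+E(\tfrac34\theta+u)\big],$$
which is concave in $\theta$. By shifting $\theta$ and by continuity, $\theta\mapsto f(ze^{i\theta})-\frac34\theta^2$ is concave for every $|z|\le1$.

The right-hand side of the inequality in (6) is the mean of $(\theta-x)_+$ over $\theta\in[-\pi,\pi]$. Thus (6) says that the $\theta_j$ are dominated by the uniform distribution in the convex order. Hence
$$\frac1n\sum_j\big[f(ze^{i\theta_j})-\tfrac34\theta_j^2\big]\ge\bar f(|z|)-\frac{\pi^2}4 .$$
By (7), it remains to prove that $\bar f(r)\ge\pi^2/4$ for $0<r<1$.

For $0\le\theta\le\pi$, the minimum in (11) is attained at some $\psi\in[0,\theta]$. Indeed, replacing $\psi$ by its distance to $2\pi\mathbb Z$ preserves $s$ and does not increase $|\theta-\psi|$, and $s$ increases on $[0,\pi]$.

**Step 2. The range $0<r\le0.8$.** With this minimizer $\psi$,
$$f(re^{i\theta})-s(\theta)^2=\int_\psi^\theta\big[6(\theta-u)-2ss'(u)\big]du\ge-\int_0^\theta\big(2ss'(u)-6(\theta-u)\big)_+du .$$
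Integrate over $\theta$ and change the order of integration. With bars denoting means over $[0,\pi]$, we get
$$\bar f\ge\overline{s^2}-\tfrac13\overline{s^2s'^2}.$$

Put $w=\pi/2-s=\arcsin(r\cos\psi)$ and $v=\sqrt{1-r^2}$. Then $s'^2=1-v^2/\cos^2w$ is a decreasing function of $w^2$, and its mean is $1-v$. The reflection $\psi\mapsto\pi-\psi$ changes the sign of $w$, so terms odd in $w$ have zero mean. Chebyshev's integral inequality now gives $\overline{s^2s'^2}\le(\pi^2/4+\overline{w^2})(1-v)$. Therefore
$$\bar f\ge\Big(\frac{\pi^2}4+\overline{w^2}\Big)\frac{2+v}3 .$$

The Taylor series $\arcsin^2x=x^2+\frac13x^4+\frac8{45}x^6+\cdots$ has nonnegative coefficients, so $\overline{w^2}\ge\frac{r^2}2\big(1+\frac{r^2}4+\frac{r^4}9\big)$. Since $r^2=(1-v)(1+v)$, it suffices to check that
$$\Big(1+\frac{r^2}4+\frac{r^4}9\Big)(1+v)(2+v)\ge\frac{\pi^2}2\qquad\text{for }0.6\le v\le1 .$$
The logarithmic derivative of the left-hand side with respect to $v$ is at least $\frac56-\frac12-\frac49\cdot0.64>0$. At $v=0.6$, the left-hand side exceeds $5>\pi^2/2$.

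**Step 3. The range $0.8\le r<1$.** We show that $\bar f$ is concave in $\lambda$ on this range. Together with Step 2 and $\bar f(1)=\pi^2/4$, this completes the proof.

For $0\le\theta<\pi$, the minimizer satisfies $\theta=\psi+S_\psi/3$, that is,
$$\pi-\theta=(\pi-\psi)\Big(1-\frac{r\sigma}3\cdot\frac{\sin\psi}{\pi-\psi}\Big).$$
Both $\sigma$ and $\sin\psi/(\pi-\psi)$ increase with $\psi$. So the right-hand side has a negative derivative wherever it is positive. Hence the minimizer is unique and smooth in $(\lambda,\theta)$, and
$$J:=\partial\theta/\partial\psi=1+S_{\psi\psi}/3>0 .$$

Implicit differentiation gives
$$f_\theta=6(\theta-\psi),\qquad f_{\theta\theta}=\frac{2S_{\psi\psi}}J,\qquad f_{\lambda\lambda}=2S_{\lambda\lambda}-\frac{2S_{\lambda\psi}^2}{3J}.$$
By (12), $S_{\lambda\lambda}+S_{\psi\psi}=r^2h$ and $S_{\lambda\lambda}S_{\psi\psi}-S_{\lambda\psi}^2=r^2(hc-\sigma^2)$. Thus
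$$f_{\lambda\lambda}+f_{\theta\theta}=\frac{2r^2R(s)}J,\qquad R(s)=\frac{4-s^2-(1+c)^2}{3\sin^2s}.$$

For small $\eta>0$, let $\psi_\eta$ be the minimizer at $\theta=\pi-\eta$. Since $d\theta=J\,d\psi$,
$$\frac{d^2}{d\lambda^2}\int_0^{\pi-\eta}f\,d\theta=2r^2\int_0^{\psi_\eta}R\,d\psi-6(\pi-\eta-\psi_\eta)\le2r^2\int_0^\pi\max\{R,-3\}\,d\psi+6\eta.\tag{13}$$

We need two bounds on $R$.

- One has $R\le1/3$ on $(0,\pi)$. This is equivalent to $s^2+s\sin2s+\sin^4s-3\sin^2s\ge0$. The left-hand side vanishes at $0$, and its derivative is $4\cos^2s\,(s-\sin s\cos s)\ge0$.
- One has $R\le-2$ for $s\ge3\pi/4$. There $c\le-3\pi/4$, so the numerator of $R$ is below $-3$, while the denominator is at most $3/2$.

For $r\ge0.8$ and $\psi\ge\pi-0.48$ we have $s\ge3\pi/4$, because $0.8\cos0.48>1/\sqrt2$. So the last integral in (13) is at most $(\pi-0.48)/3-0.96<-0.07$. Hence (13) is negative for $\eta<0.01$, uniformly in $r\in[0.8,1)$. Letting $\eta\to0$ proves the concavity. ∎
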